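# Approximate Differential Privacy of DiP Automata: A Decision Procedure for Adaptive Analysts and Parametric Thresholds, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** DiP automata model programs that compare a stream of Laplace-noised queries with stored values and publish which branch they take. Existing decision procedures for them concern pure differential privacy. We study approximate privacy. Suppose that the analyst is adaptive and chooses the public thresholds, and that noisy thresholds are never output. We prove a zero-one law for any number of variables. Either the automaton is $(C\varepsilon\delta^{-C},\delta)$-private for some constant $C$ and all $\varepsilon,\delta\le1$, or an analyst can distinguish adjacent inputs with probability arbitrarily close to 1. Deciding which case holds is PSPACE-complete. With one variable, no assumption on thresholds is needed and linear time suffices. Approximate privacy becomes undecidable for non-adaptive analysts with three variables, and for fixed thresholds with eight.

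## 1 Introduction

Differential privacy [11] limits what the output of an algorithm can reveal about one person. Proofs of privacy are easy to get wrong, especially for streaming algorithms such as the Sparse Vector Technique (SVT) [16], so one would like to check them automatically.

In general this is undecidable [1]. However, pure privacy is decidable for **DiP automata** (DiPAs), a model of SVT-like programs that read unboundedly many real inputs [8, 9]. The manuscript [18], which is our starting point, explains the one-variable case through couplings. It argues that a private automaton always has a shift-coupling proof, and it asks how far such characterizations extend.

Many useful programs are only *approximately* private. Examples are SVT with freshly noised thresholds and tests against two thresholds [7, 10]. A decision procedure for pure privacy rejects them along with the programs that are really broken. The procedures that allow $\delta>0$ require boundedly many inputs from a finite domain [1, 4]. Unbounded loops and real inputs are listed as open directions in [4].

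We ask whether a DiPA can be tuned to meet every target $(\varepsilon^*,\delta)$ with $\varepsilon^*,\delta>0$, on streams of every length. The answer depends on who chooses the inputs.

| Analyst | Thresholds | Variables | Problem | Theorem |
|---|---|---|---|---|
| adaptive | parametric, noisy values never output | any number | PSPACE-complete | 4.4, 4.9 |
| adaptive | fixed or parametric | 1 | linear time | 4.10 |
| non-adaptive | none | 3 | undecidable | 5.1 |
| either | fixed | 8 | undecidable | 5.2 |

To our knowledge, the first two rows are the first decidability results for approximate privacy of programs with unboundedly many real inputs. In both, a single family of couplings proves the privacy of every private program, and every other program has an explicit attack.

The coupling pays only for comparisons that are close calls, so the main task is to decide when an analyst can collect unboundedly many of these. With several variables, a close call may leave two stored values almost tied and thereby endanger the run much later. We identify a graph structure, the **leaking fork**, that captures exactly when the analyst can escape this danger.

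## 2 Differential Privacy

### 2.1 Programs

We follow the multi-variable model of [9]. Write $\mathtt{Lap}(a,s)$ for the distribution with density $e^{-|z-a|/s}/(2s)$.

**Definition 2.1.** A **DiPA** with variables $\mathtt x_1,\dots,\mathtt x_k$ has a finite set of states $Q=Q_{in}\sqcup Q_{non}$, an initial state $q_0$, noise parameters $d_q,d'_q>0$, a finite alphabet $\Gamma$, and finitely many transitions $(q,q',\mathrm{guard},\sigma,\tau)$. A guard is a conjunction of atoms $\mathtt{insample}<\mathtt x_i$ and $\mathtt{insample}\ge\mathtt x_i$, with at most one atom per variable. The output $\sigma$ lies in $\Gamma\cup\{\mathtt{insample},\mathtt{insample}'\}$, and $\tau$ is a set of variables. We require:

- **Initialization:** $q_0$ has one transition, which has guard $\mathtt{true}$ and assigns all variables.
- **Determinism:** any two transitions from one state contain opposite atoms.
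- **Output distinction:** transitions from one state have different outputs, at most one of them real.
- **Non-input condition:** transitions from $Q_{non}$ have guard $\mathtt{true}$.

In state $q$, the automaton receives a real number $a$. It independently draws $\mathtt{insample}\sim\mathtt{Lap}(a,\frac1{d_q\varepsilon})$ and $\mathtt{insample}'\sim\mathtt{Lap}(a,\frac1{d'_q\varepsilon})$. If the guard of some transition holds, it outputs $\sigma$, stores $\mathtt{insample}$ in the variables of $\tau$, and moves to $q'$. Otherwise it stops. The **outcome** of the step is the transition taken or the stop. Stops arising from different comparison results with $\mathtt x_1,\dots,\mathtt x_k$ count as different outcomes.

At an input state, $a$ is a private query answer. At a non-input state it is a public threshold. Thresholds are **fixed** if $a$ is a constant attached to the state. They are **parametric** if the analyst chooses them, as the user of SVT does. A DiPA **hides its thresholds** if no transition from $Q_{non}$ outputs $\mathtt{insample}$. A **disclosure** is a transition from $Q_{in}$ with a real output.

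### 2.2 Analysts

**Definition 2.2.** An **adaptive analyst** is a randomized strategy with a finite horizon. At each step it sees the outputs so far and submits a pair $(a^0,a^1)$. We require $|a^0-a^1|\le1$ at input states and $a^0=a^1$ at non-input states. In **world** $b\in\{0,1\}$ the automaton receives $a^b$. An analyst is **oblivious** if its pairs do not depend on the outputs.

Let $\mathbb P_b$ be the law of the analyst's coins and the outputs in world $b$. The automaton is **$(\varepsilon^*,\delta)$-private** if $\mathbb P_b[S]\le e^{\varepsilon^*}\mathbb P_{1-b}[S]+\delta$ for all analysts, events $S$ and worlds $b$. For oblivious analysts this is the usual definition for adjacent input streams, by averaging over the coins. Analysts are adaptive unless we say otherwise.

**Definition 2.3.** A DiPA is **approximately private** if for every $\delta>0$ there is a $D$ such that it is $(D\varepsilon,\delta)$-private for all $\varepsilon\in(0,1]$. It is **broken** if it is not $(\varepsilon^*,\delta)$-private for any $\varepsilon\in(0,1]$, $\varepsilon^*<\infty$ and $\delta<1$.

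From now on we multiply all real values by $\varepsilon$. The noise then has scales $1/d_q$ and $1/d'_q$, and $|a^0-a^1|\le\varepsilon\le1$. The letters $c,C$ denote positive constants that depend only on the automaton and may change from line to line. We ignore the null event that a sample equals an earlier sample or an integer.

## 3 Couplings and Windows

A shift coupling keeps the samples of the two worlds a fixed distance apart. We instead couple them so that they lie in a common short interval, and we pay only when we look inside it.

A **cell** is an interval $(j,j+4)$ with $j\in4\mathbb Z$. A **window** is an interval $(j-4,j+4)$ with $j\in4\mathbb Z$.

**Lemma 3.1 (Window coupling).** *For each $d>0$ there is a $\kappa\ge1$ with the following property. If $|a^0-a^1|\le\varepsilon\le1$, then $\mathtt{Lap}(a^b,1/d)$ can be sampled by drawing a window $I$, whose law does not depend on $b$, and then a point from a density $g_b$ on $I$. These densities satisfy*
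$$1/\kappa\le g_b\le\kappa,\qquad |\ln(g_0/g_1)|\le\kappa\varepsilon .$$
*If $a^0=a^1$, then $g_0=g_1$.*

*Proof.* Draw $\eta\sim\mathtt{Lap}(0,1/d)$, and centre $I$ at the point $j\in4\mathbb Z$ nearest to $a^0+\eta$. Then $a^b+\eta$ lies in one of the two cells of $I$. Draw the sample from $\mathtt{Lap}(a^b,1/d)$ conditioned on that cell. It has the correct law.

Given $j$, the density of $a^0+\eta$ on $[j-2,j+2]$ is within a factor $e^{4d}$ of uniform. So each cell of $I$ has probability at least $e^{-4d}/4$ in both worlds, and its two probabilities differ by at most $\varepsilon e^{4d}/4$. Inside a cell, the conditional densities are within a factor $e^{4d}$ of uniform and within a factor $e^{2d\varepsilon}$ of each other. □

### 3.1 Sealed Runs

Generate every $\mathtt{insample}$ by Lemma 3.1, with one $\kappa$ for all states. We keep a **record** containing the analyst's coins, the outputs, all windows, and the exact values of some samples. These samples are **open** and the others are **sealed**.

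Consider a step whose sample has window $I$. A variable is **near** if it is open and lies in $I$, or is sealed with a window that meets $I$. The record determines how the sample compares with every other variable.

Let $o^-$ and $o^+$ be the outcomes when the sample is below, respectively above, all near variables. The step is **close** if $o^-\ne o^+$. If it is not close, then either no variable is near, or $o^-$ is a transition whose guard mentions no near variable. In both cases the record determines the outcome.

At each close step and each disclosure, we open the new sample and all stored values. Such a step is an **opening**, and $N$ denotes the number of openings. If a non-input transition outputs $\mathtt{insample}$, we open that sample alone and do not count the step.

**Lemma 3.2.**

*(a) Given the record, the sealed samples are independent with densities $g_b$. Moving them within their windows does not change the outcomes so far.*

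*(b) For all $n$ and $S$, $\ \mathbb P_b[S]\le e^{C\varepsilon n}\,\mathbb P_{1-b}[S]+\mathbb P_b[N>n]$.*

*Proof.* Part (a) follows by induction, since every outcome and every submitted pair is a function of the record.

For (b), compare the laws of the record in the two worlds. Coins, windows and samples from non-input states contribute a factor 1 to the likelihood ratio. An opening contributes at most $k+1$ factors $g_b/g_{1-b}$, and a factor of at most $e^{d'_q\varepsilon}$ if it outputs $\mathtt{insample}'$. So the ratio is at most $e^{C\varepsilon n}$ on records with $N\le n$. □

Call a step a **near miss** if the guard taken mentions a variable within distance 16 of the sample. A close step that does not stop the run is a near miss, since its guard must mention a near variable. Hence
$$N\le1+\#\text{disclosures}+\#\text{near misses}.\tag{1}$$
A Laplace density varies by a bounded factor on an interval of length 32. So for a sample $z$ and any real $v$,
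$$\mathbb P[v-16<z<v],\ \ \mathbb P[v<z<v+16]\ \ge\ c\,\mathbb P[|z-v|<16].\tag{2}$$

### 3.2 Proving Privacy for One Variable

Throughout, "component" means strongly connected component.

**Proposition 3.3.** *Let $k=1$. Suppose that no reachable state has two transitions that both stay in its component, and that no reachable cycle contains a disclosure. Then the DiPA is $(C\varepsilon\ln(2/\delta),\delta)$-private for all $\varepsilon,\delta\in(0,1]$.*

*Proof.* A run makes at most $|Q|$ disclosures. At a state with a nontrivial guard, one side of $\mathtt x_1$ stops the run or leaves the component. By (2), given that the sample is within 16 of $\mathtt x_1$, it falls on that side with probability at least $c$. This can happen at most $|Q|$ times. So (1) gives $\mathbb P_b[N>n]\le Ce^{-cn}$, and Lemma 3.2 applies. □

## 4 Automatically Deciding Approximate Privacy

With several variables, both outcomes of a comparison may stay in a component even though the program is private. We need a finer criterion.

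### 4.1 Configurations and Forks

The **values** of a configuration are the distinct numbers stored in it. They divide the line into **gaps**, two of which are unbounded.

A **node** is a state together with the order relations, including equalities, among the variables. The initial node stores nothing. Each gap whose outcome is a transition gives an edge to the resulting node. Let $G$ be the graph of nodes reachable from the initial node. We freely realize paths of $G$ by sequences of distinct real samples.

**Definition 4.1.** Let $(u,v)$ be a bounded gap at a node in a component $K$ of $G$. A path from this node **dissolves** the gap if it places no sample in $(u,v)$ and ends as soon as $u$ or $v$ is no longer stored. The gap is **sticky** if no path within $K$ dissolves it.

**Definition 4.2.** A value $u$ at a node is a **pivot** if samples just below and just above $u$ have different outcomes. A side of $u$ is a **trap** if placing a sample $z$ just on that side does one of the following:

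- stops the run;
- leaves the component;
- leaves both $z$ and $u$ stored, with a sticky gap between them.

A **leaking fork** is a node of $G$ with a pivot neither side of which is a trap. A **disclosing cycle** is a cycle of $G$ that contains a disclosure.

**Example 4.3.** Repeat the following. Store a noisy threshold in $\mathtt x_1$. Publish whether a query is above $\mathtt x_1$, and store that query in $\mathtt x_2$. Then stop unless the next query falls between $\mathtt x_1$ and $\mathtt x_2$.

Both answers to the published comparison stay in the component. However, each creates a sticky gap, so there is no leaking fork.

**Theorem 4.4.** *Let $A$ be a DiPA with parametric thresholds that hides its thresholds, and let analysts be adaptive.*

1. *If $G$ has no leaking fork and no disclosing cycle, then there is a $C$ such that $A$ is $(C\varepsilon\delta^{-C},\delta)$-private for all $\varepsilon,\delta\in(0,1]$.*
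2. *Otherwise $A$ is broken.*

In particular, the answer does not depend on the noise parameters. We prove the second part first.

### 4.2 Counterexamples

**Proposition 4.5.** *Suppose that thresholds are parametric or that $k=1$. If $G$ has a leaking fork or a disclosing cycle, then $A$ is broken.*

*Proof.* Let node $\nu$ have a leaking fork with pivot $u$. Its state must be an input state. For each side of $u$ there is a closed walk at $\nu$ that:

- begins by placing a sample $z$ on that side;
- places nothing between $z$ and $u$ while both are stored;
- ends with at most one of them stored.

The analyst steers the run to $\nu$ and plays $n$ rounds. In each round it aims a sample at $u$, reads the side from the output, and follows the corresponding walk. This takes at most $L=O(n)$ steps.

Write the noise terms as independent standard Laplace variables divided by $d_q$ or $d'_q$. With probability at least $1-1/n$, these variables are small enough that every noise term is at most $B$ in absolute value, where $2\le B=O(\log n)$. Condition on this event. The variables remain independent.

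Call $a^0$ the *nominal value* of a sample. Each sample is within $B+1$ of its nominal value. Before step $t$, the analyst keeps the nominal values of stored samples at least $D_t=10B\cdot2^{L-t}$ apart, except for the current pair $z,u$. It does so as follows.

- When aiming at $u$, it draws $\xi$ uniformly from $[-3B,3B]$ and $s$ uniformly from $\{\pm1\}$. It submits $a^0=\text{nominal}(u)+\xi$ and $a^1=a^0+s\varepsilon$.
- At every other step it submits $a^0=a^1$ in the required gap, at distance at least $D_t/2$ from all stored nominal values.

The run therefore follows the plan in both worlds. If $k=1$, a non-input step needs no steering, since its guard is $\mathtt{true}$ and only one value is stored.

Let $Y_j=\pm1$ be the side observed in round $j$, and let $s_j$ be that round's sign. In world 0, $s_jY_j$ has conditional mean 0 given the past. In world 1, condition on the past and on the noise of $z$. Then $z-u=\xi+s_j\varepsilon+w$ for a constant $w$ with $|w|\le2B+1$. The conditional mean of $s_jY_j$ is therefore
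$$\mathbb P[|\xi+w|\le\varepsilon]=\frac{\varepsilon}{3B}.$$
By Azuma's inequality, the event $\sum_js_jY_j\ge\varepsilon n/(6B)$ has probability tending to 0 in world 0 and to 1 in world 1. Hence $A$ is broken.

For a disclosing cycle, the analyst steers around the cycle $n$ times and uses $a^1=a^0+s\varepsilon$ at the disclosure. It takes $Y_j$ to be the sign of $\text{output}-a^0-\xi$. The same calculation applies. □

### 4.3 A Game of Close Calls

For the converse, we must exclude attacks that keep several near-ties alive at once. We first do so in a finite game.

**Definition 4.6.** A **position** is a node with some bounded gaps marked **tight**. A **cluster** is a maximal set of values connected by tight gaps, possibly a single value. The analyst has two kinds of move.

- In a **free move**, it places a sample in a gap that is not tight. Neither part of that gap is tight.
- In a **probe**, it names a cluster containing a pivot. Its opponent, Nature, places the sample just above or just below any value of that cluster, and the sample joins the cluster.

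The outcome is then applied, and values that are no longer stored are deleted. A merged gap is tight exactly when all its parts were. A stop ends the play.

Let $W_0$ contain all positions and the ended play. Let $W_{r+1}$ contain the positions from which free moves can reach a probe all of whose replies lead into $W_r$. The **rank** of a position is the supremum of the $r$ for which it lies in $W_r$. Write $R$ for the rank of the initial position. The following facts are immediate.

- **(R1)** A free move does not increase the rank.
- **(R2)** If a probe is available at a position of finite rank $r$, then $r\ge1$ and some reply leads to rank at most $r-1$.
- **(R3)** Every node of $G$ with no tight gaps has rank at most $R$.

**Lemma 4.7.** *If $G$ has no leaking fork, then $R<\infty$.*

The proof is combinatorial and appears in Section 8.

### 4.4 Privacy

In a real run, Nature plays at random. Moreover, a tiny gap between stored values can make its winning reply very unlikely. The next proof shows that events which help the analyst occur at no more than a constant times the rate of that reply, however tiny the gaps are.

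**Lemma 4.8.** *Suppose that $A$ hides its thresholds, $G$ has no disclosing cycle, and $R<\infty$. Then $\mathbb P_b[N>n]\le Cn^{-c}$ for every adaptive analyst and every $\varepsilon\le1$.*

*Proof.* Each disclosure leaves its component, so a run has at most $|G|$ disclosures. Put $\Lambda=3^R$. Along the run we maintain a marking of tight gaps and a scale $\gamma$, initially $1/(2\Lambda(k+1))$.

Consider an opening. Let $Y$ be the union of $4\mathbb Z$ and the values stored just after the previous opening, if any. Let $\rho$ be the least distance from a newly opened sample to another newly opened sample or to $Y$.

Call the opening **critical** if it is not a close step or if $\rho\le\Lambda\gamma$. At a critical opening, replace $\gamma$ by $\min(\gamma/3,\rho)$. Thus distinct points of $Y$ are always at least $\gamma$ apart.

Some critical openings will be declared **good**. At every other critical opening we erase all marks. We maintain the following invariant after each opening.

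> **(I)** Suppose there have been $i$ good openings since the start or since the marks were last erased. Then the position has rank at most $R-i$. Its tight gaps contain no point of $4\mathbb Z$ and have total length at most $(3^i-1)\gamma$.

In particular $i\le R$. Erasing the marks establishes (I), by (R3).

**Free moves.** Suppose that the newly opened stored values are more than $\Lambda\gamma$ from $Y$. Then they avoid the tight gaps left by the previous opening. By Lemma 3.2(a), samples that have since been overwritten while sealed can also be moved off those gaps, because $\Lambda\gamma<8$. So all steps since the previous opening can be regarded as free moves.

If the present opening is not critical, it is a free move as well. Then (R1) preserves (I).

**Good openings.** At a close step with window $I$, open the stored values first. Consider the event that the newly opened ones are more than $\Lambda\gamma$ from each other and from $Y$, and that those which are near lie in $I$.

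Open them one at a time. Each need only land in a specified cell of its window and avoid the $\Lambda\gamma$-neighbourhoods of at most $2k+2$ points. These neighbourhoods have total length at most 2. So the event has probability at least $\kappa^{-k}$.

On this event, the outcome changes from $o^-$ to $o^+$ as the sample sweeps across $I$. Hence $I$ contains a pivot. By (I), the cluster of this pivot lies in one cell of $I$. Apply (R2) to a probe of this cluster, obtaining a value $y$ and a side of it.

Declare the opening good if, in addition, the new sample lands on that side of $y$, at a distance between $\gamma/3$ and $2\gamma/3$. This interval lies in $I$ and in the gap next to $y$. A good opening is critical and has $\rho\ge\gamma/3$, so its new scale is $\gamma/3$. It lowers the rank and adds at most $2\gamma/3$ to the total tight length. Thus it preserves (I).

We conclude that, given the record up to and including the current window,
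$$\mathbb P[\text{good}]\ge c\gamma\ \text{ at a close step},\qquad \mathbb P[\rho\le r]\le Cr\ \text{ at any opening, for all }r>0.\tag{3}$$
The second bound holds because the densities are at most $\kappa$.

**Counting.** Three consequences follow from (3).

1. Every opening is critical with probability at least $c\gamma$.
2. Given that a close step is critical, it is good with probability at least a constant $p>0$.
3. Given that an opening is critical, its new scale $\gamma'$ satisfies $\mathbb P[\gamma'\le\lambda\gamma]\le C\lambda$ for $\lambda<1/3$. Hence $\mathbb E[(\gamma/\gamma')^{1/2}]\le C_1$ for a constant $C_1\ge1$.

At most $R$ consecutive critical openings are good, and at most $|G|$ critical openings are not close. So every block of $h=(|G|+1)R+1$ consecutive critical close steps contains one that is not good. By item 2, such a block is completed with conditional probability at most $1-p^h$. Therefore the probability of $m$ or more critical openings is at most $Ce^{-cm}$.

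Choose $D$ with $C_1e^{-D/2}\le e^{-1}$. By item 3 and Markov's inequality, the scale falls below $e^{-Dm}$ within the first $m$ critical openings with probability at most $Ce^{-m}$.

Finally, count the openings at which $\gamma\ge e^{-Dm}$ and fewer than $m$ critical openings have occurred. By item 1, their expected number is at most $Cme^{Dm}$. Combining the three estimates gives
$$\mathbb P_b[N>e^{(D+2)m}]\le Ce^{-cm}.\qquad\square$$

*Proof of Theorem 4.4.* Part 2 is Proposition 4.5. For part 1, combine Lemmas 4.7 and 4.8, and apply Lemma 3.2(b) with $n=(C/\delta)^{1/c}$. □

Polynomial dependence on $1/\delta$ cannot be avoided. Consider a variant of BetweenThresholds [7] with independently noised thresholds $\mathtt x_1,\mathtt x_2$. It requires the first query to fall in $[\mathtt x_1,\mathtt x_2)$. It then reports "below" or "above" for each query until another falls between them. Every pivot has a side that stops, so Theorem 4.4 proves it approximately private.

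Now fix $\varepsilon$, set the thresholds to 0, and submit $(0,s_j\varepsilon)$ with random signs. With probability $\Omega(n^{-2})$, the thresholds lie in $[-1,1]$ within $1/n$ of each other and the run survives $n$ queries. Let $Y_j=\pm1$ be the reports. For a small $\theta>0$, the event that the run survives and $\sum s_jY_j\ge\theta n$ has probability $\Omega(n^{-2})$ in world 1 and $e^{-\Omega(n)}$ in world 0. So this program needs $\varepsilon^*=\Omega(\delta^{-1/2})$.

### 4.5 An Algorithm for Deciding Privacy

**Theorem 4.9.** *Under the hypotheses of Theorem 4.4, deciding approximate privacy is PSPACE-complete. It takes polynomial time for each fixed $k$.*

*Proof.* A node has polynomial size. Reachability, membership in a component, and the existence of a dissolving path are reachability questions on nodes with at most one distinguished gap. They can be answered in polynomial space by Savitch's theorem. We can therefore enumerate all candidate forks and disclosing edges. For fixed $k$, the graph has polynomial size.

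For hardness, simulate a deterministic linear bounded machine with a binary tape, using only input states. Encode cell $j$ by the order of two variables $\mathtt x_j,\mathtt y_j$.

- To write, store one sample in $\mathtt x_j$. Then store another in $\mathtt y_j$, under the single guard that gives the required order.
- To read, use the two guards $\mathtt x_j\le\mathtt{insample}<\mathtt y_j$ and $\mathtt y_j\le\mathtt{insample}<\mathtt x_j$.

At each reachable node at most one transition can be taken, so there is no leaking fork. Add a disclosing self-loop at the accepting state. The DiPA is approximately private exactly when the machine does not accept. □

**Theorem 4.10.** *Let $k=1$, with fixed or parametric thresholds that need not be hidden. Against adaptive analysts, the DiPA is either $(C\varepsilon\ln(2/\delta),\delta)$-private for some $C$ and all $\varepsilon,\delta\in(0,1]$, or broken. The two cases can be distinguished in linear time.*

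*Proof.* There are no bounded gaps. So a leaking fork is just a reachable state with two transitions inside its component. Apply Propositions 3.3 and 4.5, and compute the components of the control graph. □

## 5 Program Model Variations

Theorem 4.4 lets the analyst react to outputs and choose thresholds. Its test remains sound for weaker analysts. We now show that removing either ability makes an exact test impossible. In both constructions, all noise parameters are 1 and each transition outputs its own name.

### 5.1 Oblivious Analysts

A Wang tile is a unit square with coloured edges. It is undecidable whether a finite set of tiles can tile the plane with matching edges [3]. If it cannot, then by compactness it cannot tile some $m\times m$ square.

**Theorem 5.1.** *From a finite tile set one can compute a DiPA with three variables and no non-input states such that, against oblivious analysts:*

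- *if the set tiles the plane, the DiPA is broken;*
- *otherwise it is $(C\varepsilon/\delta,\delta)$-private for some $C$ and all $\varepsilon,\delta\in(0,1]$.*

*Hence approximate privacy against oblivious analysts is undecidable.*

*Proof.* The variables are $\mathtt l,\mathtt r,\mathtt w$. We use three primitives.

- A **coin** stores a sample in $\mathtt w$ and compares the next sample with it. Both results are allowed.
- A **letter** is read as a fixed number of bits. For each bit, store a sample in $\mathtt w$, compare the next two samples with it, and stop if the results differ. Letters encode tiles and an end marker. An invalid code stops the run.
- A **test** compares each of two successive samples with both $\mathtt l$ and $\mathtt r$. It stops if the two samples give different results.

Two initial steps set $\mathtt l$ and $\mathtt r$. The automaton then runs in rounds, and its control remembers a colour for each of these two variables.

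A round starts with a coin, with result $\beta\in\{0,1\}$, and continues with instructions until the end marker. Instruction $j$ reads a tile $t_j$, performs a test, and takes one more sample $z_j$. A value stored at the start of the round **fires** at the first instruction whose test finds the sample at or above it. The automaton stops unless:

1. consecutive tiles match horizontally;
2. $\mathtt l$ fires at some instruction $j$, and $\mathtt r$ fires at instruction $j+1$;
3. the top colours of $t_j,t_{j+1}$ are the remembered colours of $\mathtt l,\mathtt r$ (this is waived in the first round);
4. the round contains instruction $j+\beta+1$.

It stores $z_{j+\beta}$ in $\mathtt l$ and $z_{j+\beta+1}$ in $\mathtt r$, and remembers the bottom colours of the corresponding tiles. Each variable is overwritten only after it has fired, so finite control suffices. The timing of the primitives depends only on the letters.

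**Suppose the set tiles the plane.** The analyst plays $n$ rounds. In round $i$ it lists columns $1,\dots,n+2$ of row $i$ of a tiling, numbering rows downwards.

Take $B=O(\log n)$ as in Proposition 4.5. Give $z_j$ nominal value $20Bj$, and give the samples of test $j$ nominal value $20Bj+10B$. The initial nominal values of $\mathtt l,\mathtt r$ are $20B,40B$. Send the bits of each letter at distance $10B$ from the nominal value of $\mathtt w$.

When all noise terms are at most $B$, the run survives for every sequence of coin results. At each coin, aim at $\mathtt w$ as in Proposition 4.5. This analyst is oblivious, and the calculation there shows that the DiPA is broken.

**Suppose no $m\times m$ square can be tiled.** Fix an input stream. By (1), Markov's inequality and Lemma 3.2, it suffices to bound the expected number of near misses by a constant.

Suppose two independent samples exceed a given value with probabilities $p$ and $p'$. They disagree with probability at least $\min(p,1-p)$ and at least $\min(p',1-p')$. By (2), the expected number of near misses in a test or a bit is at most $C$ times the probability of stopping there. The run stops only once, and the stream ends inside at most one primitive. So tests and letters contribute $O(1)$ in total.

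Now condition on all samples outside the coins. The coin results are independent, with biases $p_i$. By (2) and concavity, coin $i$ is a near miss with probability at most $C\min(p_i,1-p_i)$.

We may generate coin $i$ as follows. With probability $2\min(p_i,1-p_i)$ it is **free** and uniform. Otherwise it takes its likelier value. It remains to bound the expected number of free coins reached. Condition on which coins are free.

Consider $H=3m$ consecutive free coins, with all earlier results fixed. We claim that one of the $2^H$ resulting runs fails to complete the round of the last of these coins.

Suppose instead that all complete it. After a round, let $J$ be the set of indices $j$ for which some run has $(\mathtt l,\mathtt r)=(z_j,z_{j+1})$. After the round of the first free coin, $J$ is an interval.

Assume $J=[a,b]$, and let $f(j)$ be the instruction at which $z_j$ fires in the next round. This does not depend on which variable holds $z_j$, because a test compares both variables with the same samples. Condition 2 gives $f(j+1)=f(j)+1$ for $j\in[a,b]$. So $f$ is a translation on $[a,b+1]$, and we renumber the new row to make it the identity.

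By condition 3, the two rows match vertically on $[a,b+1]$. The new set $J$ is $[a,b]$ or $[a+1,b+1]$ if the coin is not free, and $[a,b+1]$ if it is free.

After $2m$ free coins, $J$ has at least $2m$ elements. Its last $m$ columns stay in $J$ throughout the next $m$ rounds. Those rounds tile an $m\times m$ square, a contradiction.

Thus each block of $H$ free coins ends the run with conditional probability at least $2^{-H}$. The expected number of free coins reached is at most $H2^H$. □

### 5.2 Fixed Thresholds

When the analyst cannot pull thresholds apart, it cannot avoid the random samples that land between them. These samples can carry out a computation. We use the undecidability of halting for deterministic two-counter machines started with zero counters [17].

**Theorem 5.2.** *From such a machine $M$ one can compute a DiPA with eight variables and fixed, hidden thresholds such that:*

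- *if $M$ halts, the DiPA is approximately private against adaptive analysts;*
- *otherwise there is a $\delta_0>0$ such that it is not $(\varepsilon^*,\delta_0)$-private for any $\varepsilon\in(0,1]$ and $\varepsilon^*<\infty$, even against oblivious analysts.*

*Hence approximate privacy with fixed thresholds is undecidable for both kinds of analyst.*

*Proof.* The variables are $\mathtt{lo},\mathtt{hi},U,A_1,B_1,A_2,B_2$ and a spare. Two non-input steps with threshold 0 set $\mathtt{lo}$ and $\mathtt{hi}$. The third step stops unless its sample lies in $[\mathtt{lo},\mathtt{hi})$, and stores that sample in $U$.

All later states are input states. They have self-loops that ignore samples below $\mathtt{lo}$, and samples that are at least both $\mathtt{lo}$ and $\mathtt{hi}$. Call the remaining samples **draws**. For the analysis, extend each stream with zeros so that draws never run out.

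Identify $[\mathtt{lo},\mathtt{hi})$ affinely with $[0,1)$. Whatever the inputs, each draw has conditional density between $1/K$ and $K$, where $K=e^{\mathtt{hi}-\mathtt{lo}}$. Constants in this proof may depend on an upper bound for $K$.

**Operations.** A *trial* of a list $(V_1,\dots,V_r)$ of variables, with $r\le3$, makes $r$ draws. It succeeds if the $i$th draw is below $V_i$ for every $i$. Its success probability is within a factor $K^3$ of $\pi=\prod V_i$.

- A **product** alternates between making one draw and one trial, until a trial succeeds. It keeps the minimum $W$ of the single draws in the spare. For $\lambda\ge1$, summing over iterations gives $\mathbb P[W>\lambda\pi]\le K^4/\lambda$ and $\mathbb P[W<\pi/\lambda]\le K^4/\lambda$. The spare then replaces $V_1$, by renaming in the control.
- A **race** alternates trials of two lists until one succeeds. If their products are $\pi$ and $\pi'$, the second list wins with probability at most $C\pi'/\pi$, and symmetrically for the first.
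- A **toss** compares two draws. Each result has probability at least $1/(2K^2)$.

**Simulation.** The automaton makes repeated *attempts*. An attempt waits for a draw below $U$ and stores it in $U$. It then stores one draw in all of $A_1,B_1,A_2,B_2$, and simulates $M$ from the start.

Before each instruction it tosses, and on heads it begins a new attempt. If the simulation halts, the automaton stops. A counter value $v$ is represented by $A_i/B_i\approx U^{2v}$:

- an increment replaces $A_i$ by the product of $(A_i,U,U)$;
- a decrement replaces $B_i$ by the product of $(B_i,U,U)$;
- a zero test races $(A_i)$ against $(B_i,U)$, and answers "zero" if the first list wins.

Put $L=\ln(1/U)$ and $\lambda=e^{\sqrt L/2}$, and assume $L\ge1$. Suppose all products in the first $\sqrt L$ instructions are accurate within a factor $\lambda$. Then $A_i/B_i$ stays within a factor $U^{-1/2}$ of $U^{2v}$. So each zero test errs with probability at most $CU^{1/2}$.

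An attempt lasts more than $\sqrt L$ instructions with probability at most $Ce^{-c\sqrt L}$. Altogether, it makes a wrong zero test with probability at most $Ce^{-c\sqrt L}$.

Each attempt halves $U$ with probability at least $c$. So the probability that attempt $j$ occurs with $L<cj$ is at most $Ce^{-cj}$.

**Suppose $M$ halts.** Once $L$ is large, each attempt stops the automaton with probability at least $c$. So the number of attempts, and then the number of operations, is bounded in probability. This bound and those below are uniform in the analyst and in $\varepsilon$.

Given positive lower bounds on the variables, the duration of an operation is bounded in probability. The minimum of boundedly many draws is bounded away from 0 in probability. By induction on the number of operations, the total number of draws is bounded in probability.

Except with arbitrarily small probability, either the run stops at its third step or $\mathtt{hi}-\mathtt{lo}$ lies in a fixed compact subset of $(0,\infty)$. In the latter case, a sample within 16 of $[\mathtt{lo},\mathtt{hi}]$ is a draw with conditional probability bounded below. Every near miss is such a sample. So $N$ is bounded in probability, by (1), and Lemma 3.2 gives approximate privacy.

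**Suppose $M$ does not halt.** At each input step, submit $(0,s_t\varepsilon)$ with independent uniform signs. With probability at least $c$, we have $-1\le\mathtt{lo}<\mathtt{hi}\le1$ and the third step succeeds. Then $K\le e^2$.

With probability at least $c^J$, each of the first $J$ attempts halves $U$ and is abandoned at its first toss. Given this, attempt $j>J$ makes a wrong test with probability at most $Ce^{-c\sqrt j}$, with constants independent of $J$. Choose $J$ so that these probabilities sum to at most $1/2$.

It follows that, with probability at least some $2\delta_0>0$ independent of $\varepsilon$, the thresholds lie in $[-1,1]$ and the run never stops.

Let $Y_t=\pm1$ record whether sample $t$ is at least $\mathtt{lo}$, which the output reveals. Given $\mathtt{lo}\in[-1,1]$, the variables $s_tY_t$ in world 1 are independent with mean at least $\varepsilon/e^2$. In world 0 they are always independent with mean 0.

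Consider the event that the run survives $n$ input steps and $\sum s_tY_t\ge\varepsilon n/(2e^2)$. It has probability at least $2\delta_0-o(1)$ in world 1 and $o(1)$ in world 0. This rules out $(\varepsilon^*,\delta_0)$-privacy for every finite $\varepsilon^*$. □

## 6 Conclusion

For adaptive analysts and parametric, hidden thresholds, window couplings characterize approximate privacy of DiPAs. Leaking forks and disclosing cycles account for every failure. In the two settings of Section 5, the reductions show that the non-private automata are not recursively enumerable. No effectively checkable family of finite counterexamples can be complete there.

Several questions remain. We do not compute the optimal $\varepsilon^*$ for a given $\delta$. We also leave open oblivious analysts with one or two variables, fixed thresholds with two to seven variables, and multi-variable automata that publish noisy thresholds.

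## 7 Related Work

Chadha, Sistla and Viswanathan introduced DiPAs and decided pure privacy for one variable in linear time [8]. With Bhusal, they showed that the multi-variable problem is PSPACE-complete [9]. Disclosing cycles and the tracking of order relations among variables come from these papers. The coupling view is developed in [18, 12]. Approximate privacy over finite inputs is treated in [1, 4].

Paying only for close calls goes back to Hardt and Rothblum [14]. The closest earlier analysis is Cohen and Lyu's target-charging technique [10], which gives sufficient conditions for privacy when a suitable set of outcomes is supplied. Proposition 3.3 is a variant of their argument, and Example 4.3 resembles their boundary wrapper. Theorem 4.4 needs no supplied target, handles stored noise and risks that appear only later, and has a matching converse.

Lemma 3.1 is in the spirit of the reduction to randomized response in [15]. Lemma 3.2(b) is an up-to-bad argument of the kind formalized with approximate liftings in [2].

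Bun, Gaboardi and Wagaman separate oblivious from adaptive privacy under continual observation [6]. Our results separate the corresponding verification problems for DiPAs. Almost-sure termination is reduced to privacy for Boolean programs in [5]. Comparing counters by races between rare events is an idea of Freivalds [13].

## 8 Appendix

### 8.1 Proofs for Section 4

*Proof of Lemma 4.7.* Suppose $R=\infty$. The sets $W_r$ decrease and are finite, so they stabilize. Hence the analyst has a strategy that makes infinitely many probes against all replies. We will construct a play of this strategy in which a sticky gap can be dissolved within its component.

**Nature's strategy.** Call a gap **protected** if it is both tight and sticky. Since there is no leaking fork, every pivot has a trap side. Nature answers a probe by the first applicable rule, considering only pivots of the probed cluster.

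1. If some pivot has a trap side lying in an unprotected gap, reply there.
2. If some pivot has a trap above it, reply just above the highest such pivot.
3. Otherwise reply just below the lowest pivot.

Every reply is on a trap side. The play is infinite, so from some time on it stays in one component $K$. After that time, each reply creates a protected gap between the sample and the pivot.

A protected gap that receives no sample stays protected. Its endpoints remain stored by stickiness, and a dissolving path from the next node would extend to one from the present node. Only a probe can place a sample in it.

So the number of protected gaps never decreases, and it increases whenever rule 1 is used. It is at most $k-1$, so it is constant from some time $t_0$ on.

After $t_0$, every reply $z$ falls in a protected gap $(u,v)$ and replaces it by exactly one protected gap. This is $(u,z)$ under rule 2 and $(z,v)$ under rule 3. The protected gaps thus form finitely many nested chains. Fix a chain that is entered infinitely often.

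**A real realization.** Realize the play by distinct real samples, and consider the convex hulls of the clusters at time $t_0$. We can keep all later free samples outside these hulls.

Indeed, later replies fall in protected gaps, which lie inside the hulls. By induction, every gap between two stored values of the same hull is tight. A gap that is not tight is therefore not contained in one hull, and so it has points outside all of them. In particular, the stored values in any one hull always lie in a single cluster.

Call the upper or lower endpoint of our chain **active** if it changes infinitely often. At least one endpoint is active, and at most $k$ values are stored forever. So we can choose $t_1\ge t_0$ such that the chain's gap $(u_0,v_0)$ at time $t_1$ has two properties:

- an inactive endpoint never changes again;
- each active one of $u_0,v_0$ is eventually overwritten.

The only later samples in $(u_0,v_0)$ are replies in this chain.

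**Claim.** After $t_1$, the guard taken by a rule 2 reply in this chain does not require the sample to be below $v_0$. Likewise, the guard taken by a rule 3 reply in this chain does not require it to be at least $u_0$. Here "require" means that an atom of the guard refers to a variable holding that value.

Suppose a rule 2 reply $z$, falling in the current gap $(u,v)$, violates the claim. Let $y$ be the least value appearing in an atom $\mathtt{insample}<\mathtt x_i$ of its guard. Then $z<y\le v_0$, so $y$ belongs to the probed cluster. It is a pivot, because the guard holds just below $y$ and fails just above it.

By the choice in rule 2, the trap side of $y$ is its lower side. Since rule 1 did not apply, the gap just below $y$ is protected. The only protected gap inside $[u_0,v_0]$ is $(u,v)$, so $y=v$. But then the reply makes both $(u,z)$ and $(z,v)$ protected. This contradicts the choice of $t_0$.

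Suppose a rule 3 reply violates the claim. The greatest value appearing in an atom $\mathtt{insample}\ge\mathtt x_i$ of its guard is then a pivot of the probed cluster that lies below the reply. This contradicts rule 3. The claim follows.

**Dissolving the gap.** Choose $T>t_1$ by which the active ones among $u_0,v_0$ have been overwritten. Let $(u_T,v_T)$ be the chain's gap at time $T$. Modify the run from $t_1$ to $T$ by moving the active ones among $u_0,v_0$ into $(u_T,v_T)$, keeping $u_0<v_0$. Leave all other values unchanged.

The starting node is unchanged, because $(u_0,v_0)$ was a gap. The only comparisons that change are those of $v_0$ with rule 2 replies in the chain, and those of $u_0$ with rule 3 replies in the chain. By the claim, every guard taken still holds.

The modified run therefore takes the same transitions. It ends at the same node, since the moved values have been overwritten. As it starts and ends in $K$, it lies within $K$.

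It places no sample between the new $u_0$ and $v_0$, and it overwrites at least one of them. So a prefix of it dissolves the gap within $K$. This contradicts the stickiness of $(u_0,v_0)$. □
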